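# Anytime Kőnig: The Exact Cost of Matching Repair with an Unknown Stopping Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A known vector of sample deficits can be collected by matchings in exactly its endpoint load, but a repair procedure learns how many samples it needed only when it stops. We study single schedules that must serve every possible stopping level. For any nested sequence of demands on a bipartite graph, one schedule completes each demand of load $L$ within $\gamma_\star L+12\sqrt L$ rounds, where

$$
\frac1{\gamma_\star}=\max_{0<\kappa<1}\int_\kappa^{1/\kappa}\frac{u\,du}{(1-\kappa u+u^2)^2},\qquad \gamma_\star=1.8084\ldots
$$

The constant is optimal, even for randomized schedules and even when the demands are the deficits of one retained history below uniform targets. The proof identifies the scheduling problem with a game of guessing the limit of a binary sequence, and solves that game. We obtain a repair-time bound at the unrounded target and the exact price of an unknown confidence level in fallback markets. We also show that online edge coloring with unknown maximum degree has competitive ratio at least $\gamma_\star$ under edge arrivals, improving the published bound of $1.606$.

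## 1 Introduction

After a utility update, a matching platform holds $m_e$ valid observations on each pair $e$ and can evaluate one matching per round. Sun et al. (2026) measure the remaining work by the *residual endpoint load*, the largest total deficit at any participant. By Kőnig's edge-coloring theorem, this is exactly the time needed to raise all counts to a known target. The target $q$ that suffices for certification depends on unknown gaps, however. Their residual-load repair (RLR) therefore doubles its target. It spends fewer than $1.607$ issue rounds per unit of load, with the load measured at the first power of two $b\ge q$.

**Why the rounded target is a weak benchmark.** Without history, replacing $q$ by $b$ at most doubles the load. With history, the increase is unbounded. A pair with $2^J$ retained observations and $q=2^J+1$ lacks one observation, while its deficit at $b$ is $2^J$.

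**Why stopping levels conflict.** Take a path with four edges. Suppose the first demand asks for $M$ observations on each outer edge, and the second for $M$ on every edge. The loads are $M$ and $2M$. Finishing the first demand in $M$ rounds blocks both inner edges, so the second takes $3M$ rounds. No schedule is optimal for both.

We therefore ask: *how close can one schedule come to Kőnig's bound at all stopping levels simultaneously?* Greedy coloring comes within a factor of $2$.

First, we show that the optimal factor is the value of a game with no graph in it. A player reads a binary sequence that is eventually constant and repeatedly guesses its limit. The expected time of the last wrong guess is compared with the number of letters that differ from the limit.

Second, we solve this game. On each letter, the optimal strategy reverses its most recently adopted opposing guesses, subject to a budget on their total age. Its ratio is $\gamma_\star$. A one-parameter family of potentials proves both the guarantee and its optimality.

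Third, we show that retained histories already produce the worst case. Thus the coefficient $1.607$ is unattainable at the unrounded target, and $\gamma_\star$ is the correct replacement. The same instances give lower bounds for adaptive identification and for online edge coloring.

## 2 Related work

The repair model, the endpoint load, and the fallback benchmark are due to Sun et al. (2026). Their sharpness result concerns one prescribed dyadic schedule. Historical samples in best-arm identification were studied by Agrawal et al. (2023). We optimize over all schedules and compare with every target.

The greedy factor $2$ relative to prefix loads is standard in coflow scheduling (Shafiee and Ghaderi, 2017). Rohwedder and Schnaars (2025) and Cherniavskii et al. (2026) start instead from fractionally feasible deadlines and round them in blocks, following Beck and Fiala (1981). Our rounding step is a simple version of theirs. The new question is how much capacity makes the deadlines given by prefix loads fractionally feasible.

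For online edge coloring with unknown maximum degree, Cohen, Peng and Wajc (2019) proved a tight ratio of $e/(e-1)$ for one-sided bipartite arrivals and a lower bound of $1.606$ in general. We use their fractional relaxation. Their fractional algorithm, rounded by Blikstad et al. (2024), achieves $1.777+o(1)$ under vertex arrivals when the degree is superlogarithmic. Our lower bound exceeds this value, although our scheduler sees the entire sequence in advance.

Our use of level sets follows the Lovász extension (Lovász, 1983). The guessing game resembles a two-sided form of randomized ski rental (Karlin et al., 1994).

## 3 Problem formulation

Requesters and providers form a finite simple bipartite graph with edge set $E$. The endpoint load of $x\in\mathbb R_{\ge0}^E$ is

$$
\mathsf L(x)=\max_v\sum_{e\ni v}x_e .
$$

A *demand chain* is a finite or infinite sequence $D^1\le D^2\le\cdots$ in $\mathbb Z_{\ge0}^E$. It is a *history chain* if $D^k_e=[z_k-m_e]_+$ for nonnegative integer counts $m_e$ and increasing integer targets $z_k$.

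**Assumption 1 (Unknown stopping level).** The scheduler knows the graph and the chain. It does not know which member of the chain will be required.

**Assumption 2 (Reporting delay).** Each evaluation reports within $d$ rounds and uses no capacity while pending. This assumption matters only in Corollaries 1 and 3.

**Performance measures.** A schedule is a sequence of matchings. Its completion time $T(D)$ is the least number of rounds after which every edge $e$ has been issued at least $D_e$ times. For a single demand, the minimum of $T(D)$ is $\mathsf L(D)$ (Kőnig, 1916).

**The constant.** For $0<\kappa<1$, put

$$
Q(u)=1-\kappa u+u^2,\qquad
\frac1{\gamma(\kappa)}=\int_\kappa^{1/\kappa}\frac{u\,du}{Q(u)^2},\qquad
\gamma_\star=\min_\kappa\gamma(\kappa). \tag{1}
$$

Appendix A.2 shows that $\gamma_\star=2(1+3x^2)/(1+9x^2)$, where $x=0.13653\ldots$ is the unique root in $(0,1/\sqrt3)$ of

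$$
\frac\pi2-3\arctan x=\frac{9x}{1+3x^2}. \tag{2}
$$

## 4 Fractional plans and a guessing game

**Plans.** Give each edge $e$ of a finite bipartite multigraph a positive integer label $t_e$. Call the result *admissible* if, for every $t$, each vertex meets at most $t$ edges of label at most $t$. A *$c$-plan* consists of numbers $f_{e,s}\ge0$, vanishing for $s>t_e$, such that

$$
\sum_{s=1}^{t_e}f_{e,s}=1\quad\text{for all }e,\qquad
\sum_{e\ni v}f_{e,s}\le c\quad\text{for all }v,s .
$$

Thus each edge is completed by its label, in periods of capacity $c$.

**Predictors.** A *predictor* $h$ assigns a number in $[0,1]$ to each nonempty binary word. For a word $\omega$ of length $t$, write $h_r=h(\omega_{\le r})$ and let $n_b(\omega)$ count its letters equal to $b$. Define

$$
G_1(\omega)=\sum_{s=1}^t\max_{s\le r\le t}h_r,\qquad
G_0(\omega)=\sum_{s=1}^t\max_{s\le r\le t}(1-h_r).
$$

To interpret these costs, draw $y$ uniformly from $(0,1)$ once, and guess $1$ at time $r$ exactly when $y<h_r$. Then $G_b$ is the expected last time at which the guess was $b$, counted as zero if it never was.

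The predictor is *$c$-competitive* if $G_b(\omega)\le c\,n_b(\omega)$ for every $\omega$ and both $b$. It is *monotone* if changing a letter from $0$ to $1$ never decreases $h$.

**Theorem 1 (Plans and predictors, T-Reduction).** Let $c>0$. If a monotone $c$-competitive predictor exists, every admissible multigraph has a $c$-plan. If every admissible multigraph has a $c$-plan, a $c$-competitive predictor exists.

A word records the periods in which a vertex's capacity has a high dual price. The predictor divides the price of an edge between its endpoints.

**Theorem 2 (Value of the game, T-Guess).** There is a monotone $\gamma_\star$-competitive predictor. No predictor is $c$-competitive for $c<\gamma_\star$.

Both theorems are proved in Appendix A.

## 5 Residual repair at every stopping level

**Theorem 3 (Simultaneous quota realization, T-Chain).**

(a) Every demand chain has a deterministic schedule satisfying

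$$
T(D^k)\le\gamma_\star\mathsf L(D^k)+12\sqrt{\mathsf L(D^k)}\qquad\text{for all }k. \tag{3}
$$

For a finite chain, the schedule issues exactly the last demand. It is computable in time polynomial in the input size and the total demand.

(b) For every $0<c<\gamma_\star$, there is a finite history chain with the following property. For every integer $M\ge1$ and every randomized schedule, some $k$ has

$$
\mathbb E\,T(MD^k)>c\,\mathsf L(MD^k)>0 .
$$

The scaled chain is again a history chain. Part (b) therefore also excludes every guarantee of the form $c\mathsf L+o(\mathsf L)$. The results of this section are proved in Appendix B.

**Repair time.** We use two facts from Sun et al. (2026). With probability at least $1-\delta$, all their confidence intervals on complete issue-order prefixes of length at most $T_{\rm conf}$ contain the true means. On this event, a sound oracle with positive resolution radius accepts once every edge has a complete prefix of a sufficient length $q$, which the policy does not know.

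**Corollary 1 (Repair at the unrounded target).** Suppose $q\le T_{\rm conf}$, no report is initially pending, and no further update intervenes. Put $L_q=\mathsf L([q-m]_+)$. On the event above, a policy that does not know $q$ certifies the correct matching within

$$
\gamma_\star L_q+12\sqrt{L_q}+d
$$

rounds. All its reports arrive within $d$ further rounds.

The RLR bound uses the load at $b$ and the delay term $d(1+\log_2b)$. It can be smaller when $q$ is close to $b$, and it can be larger by an unbounded factor.

**Edge coloring.** The same constant governs colorings that must be economical on every prefix of an edge ordering.

**Corollary 2 (Prefix and online coloring).**

(a) Every edge ordering of a simple graph, bipartite or not, has a proper edge coloring in which each prefix of maximum degree $\Delta$ uses at most $\gamma_\star\Delta+14\sqrt\Delta$ colors.

(b) For every $0<c<\gamma_\star$, there are $\varepsilon>0$ and arbitrarily large edge-ordered simple bipartite graphs with the following property. Every random proper edge coloring uses more than $c\Delta$ colors in expectation on some prefix of maximum degree $\Delta\ge\varepsilon|V|$, where $V$ is the vertex set.

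An online algorithm that is not told $\Delta$ cannot know where the sequence will be cut. Its competitive ratio under edge arrivals is therefore at least $\gamma_\star$. Since $\gamma_\star>1.777$, edge arrivals are strictly harder than vertex arrivals when the degree is unknown.

### 5.1 The price of an unknown confidence level

The lower bound survives when sampling may react to rewards. Consider the public-gap fallback benchmark of Sun et al. (2026, Appendix B). Each requester has a private provider of known utility $1/2$. Each candidate edge $e\in E$ has independent Bernoulli rewards and a public gap $0<\eta_e\le1/4$.

In the reference market all candidate means are $1/2-\eta_e$. Each alternative raises one mean to $1/2+\eta_e$, which changes the unique stable matching. The learner starts with $\lfloor Mm_e\rfloor$ observations of edge $e$. Put

$$
I_e=\operatorname{kl}(\tfrac12-\eta_e,\tfrac12+\eta_e),\qquad
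\Lambda(\ell)=\mathsf L\bigl(([\ell/I_e-m_e]_+)_e\bigr).
$$

If $\delta=e^{-M\ell}$ is known and $d=o(M)$, Sun et al. show that the optimal expected time on the reference market is $M\Lambda(\ell)+o(M)$.

A *confidence-blind procedure* has a single sampling rule, which may be adaptive, randomized, and dependent on $M$. For each $\delta$ it has a stopping time $\tau_\delta$ and an answer. Under every hypothesis, $\tau_\delta$ is almost surely finite and the answer is wrong with probability at most $\delta$.

**Corollary 3 (Confidence-blind repair).** Take expectations on the reference market.

(a) For every benchmark with $d=o(M)$, there are confidence-blind procedures with

$$
\limsup_{M\to\infty}\frac{\mathbb E\,\tau_{\exp(-M\ell)}}M\le\gamma_\star\Lambda(\ell)\qquad\text{for all }\ell>0 .
$$

(b) For every $0<c<\gamma_\star$, there are a benchmark with $d=0$ and finitely many levels $\ell_k$ with $\Lambda(\ell_k)>0$ such that, for all large $M$, every confidence-blind procedure has $\mathbb E\,\tau_{\exp(-M\ell_k)}>cM\Lambda(\ell_k)$ for some $k$.

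## 6 Limitations

The hard markets come from duality and compactness, and we give no bound on their size. We do not show that the square-root term in (3) is necessary. The schedule uses the whole chain, so we do not determine whether an online coloring algorithm can attain $\gamma_\star$. It also works ahead of the current target, so Corollary 1 bounds time but not surplus evaluations. Corollary 3 concerns only the stated benchmark.

## 7 Conclusion

One known demand costs its endpoint load. Serving a whole chain of demands costs a worst-case factor of exactly $\gamma_\star=1.8084\ldots$ to first order, and retained histories suffice to force this factor. Whether it can be attained when the demands are revealed online remains open.

## A Proofs for plans and the guessing game

### A.1 Proof of T-Reduction

Fix $n$, and let $\mathcal N$ be the finite set of $\nu\in\mathbb Z_{\ge0}^n$ with $\nu_1+\dots+\nu_t\le t$ for all $t$. For $g\ge0$,

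$$
\max_{\nu\in\mathcal N}\sum_t\nu_tg_t=\sum_{s=1}^n\max_{s\le r\le n}g_r. \tag{4}
$$

Indeed, if the units of $\nu$ are listed by position, the $s$th has position at least $s$. Conversely, placing one unit at any position $r_s\ge s$ for each $s$ gives a member of $\mathcal N$.

**From predictors to plans.** Let all labels be at most $n$. By Farkas' lemma, a $c$-plan exists if all prices $\lambda_v(s)\ge0$ satisfy

$$
\sum_e\mu_e\le c\sum_{v,s}\lambda_v(s),\qquad
\mu_e=\min_{s\le t_e}\bigl(\lambda_i(s)+\lambda_j(s)\bigr)\quad(e=ij). \tag{5}
$$

For a requester $i$, a provider $j$, and $x>0$, define words of length $n$ by

$$
\omega^{i,x}_s=\mathbf 1\{\lambda_i(s)>x\},\qquad
\omega^{j,x}_s=\mathbf 1\{\lambda_j(s)<x\}.
$$

If $0<x<\mu_e$ and $s\le t_e$, then $\lambda_j(s)<\mu_e-x$ implies $\lambda_i(s)>x$. Monotonicity gives $h(\omega^{i,x}_{\le t_e})\ge h(\omega^{j,\mu_e-x}_{\le t_e})$. Integrating over $x$ yields

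$$
\mu_e\le\int_0^\infty h(\omega^{i,x}_{\le t_e})\,dx+\int_0^\infty\bigl(1-h(\omega^{j,x}_{\le t_e})\bigr)\,dx .
$$

The label counts at each vertex belong to $\mathcal N$. By (4), the first integrals over all edges at $i$ sum to at most

$$
\int_0^\infty G_1(\omega^{i,x})\,dx\le c\int_0^\infty n_1(\omega^{i,x})\,dx=c\sum_s\lambda_i(s).
$$

The same argument with $G_0$ and $n_0$ applies at providers. This proves (5).

**From plans to predictors.** Take variables $h(u),\bar h(u)\ge0$ for nonempty words $u$ of length at most $n$. Impose $h(u)+\bar h(u)\ge1$ and, for all $\omega\in\{0,1\}^n$ and $\nu\in\mathcal N$,

$$
\sum_t\nu_th(\omega_{\le t})\le c\,n_1(\omega),\qquad
\sum_t\nu_t\bar h(\omega_{\le t})\le c\,n_0(\omega).
$$

Suppose this system is infeasible. Farkas' lemma gives weights $w_{\omega,\nu},\bar w_{\omega,\nu}\ge0$ with

$$
\sum_u\min\{W_u,\bar W_u\}>c\sum_{\omega,\nu}\bigl(w_{\omega,\nu}n_1(\omega)+\bar w_{\omega,\nu}n_0(\omega)\bigr). \tag{6}
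$$

Here $W_u$ is the sum of $w_{\omega,\nu}\nu_{|u|}$ over all $\nu$ and all $\omega$ with prefix $u$, and $\bar W_u$ is defined likewise. By continuity and homogeneity, the weights can be taken to be integers.

Create $w_{\omega,\nu}$ requesters and $\bar w_{\omega,\nu}$ providers of type $(\omega,\nu)$. For each $t$, give such a vertex $\nu_t$ half-edges marked $\omega_{\le t}$. For each $u$, join $\min\{W_u,\bar W_u\}$ pairs of half-edges marked $u$ across the two sides, using label $|u|$. The multigraph is admissible, and the left side of (6) counts its edges.

Take a $c$-plan. For $s\le t_e$, the words at the endpoints of $e$ have the same $s$th letter. Charge $f_{e,s}$ to the requester if that letter is $1$, and to the provider otherwise. A requester is charged at most $c\,n_1(\omega)$, and a provider at most $c\,n_0(\omega)$. This contradicts (6).

The system is therefore feasible. Replace $h$ by $\min\{h,1\}$, so that $1-h\le\bar h$ still holds. By (4), both competitive inequalities hold for words of length $n$. They extend to shorter words by padding with zeros for $G_1$ and with ones for $G_0$. A pointwise limit along a subsequence $n\to\infty$ is a $c$-competitive predictor. ∎

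### A.2 Profiles and the constant

Put $x=\kappa/\sqrt{4-\kappa^2}\in(0,1/\sqrt3)$. Integrating the identity

$$
\frac{(4-\kappa^2)u}{Q(u)^2}=\frac{d}{du}\frac{\kappa u-2}{Q(u)}+\frac{\kappa}{Q(u)}
$$

from $\kappa$ to $1/\kappa$ gives

$$
\frac2{\gamma(\kappa)}=1-3x^2+\Bigl(\frac\pi2-3\arctan x\Bigr)x(1+x^2).
$$

In particular, $\gamma(\kappa)\to2$ as $\kappa\downarrow0$. The derivative of the right side in $x$ is $(\frac\pi2-3\arctan x)(1+3x^2)-9x$. On $[0,1/\sqrt3]$, the left side of (2) decreases to zero and its right side increases from zero. So the derivative changes sign once, from positive to negative, at the root of (2). Substitution gives the formula in Section 3, and $\gamma_\star<2$.

**Lemma 1 (Profiles).** For each $\kappa\in(0,1)$ there is a continuous increasing function $p=p_\kappa:[0,1]\to[0,1-\kappa^2]$ such that, with

$$
\gamma=\gamma(\kappa),\qquad \phi(y)=y+\int_0^yp,\qquad Z(y)=\gamma-\phi(1-y),
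$$

we have

$$
\phi(y)=p(y)Z(y),\qquad 0<Z(y)\le\gamma. \tag{7}
$$

The map $\kappa\mapsto p_\kappa$ is continuous in $L^1$, and $p_\kappa\to1$ in $L^1$ as $\kappa\downarrow0$.

*Proof.* The function $y(w)=\gamma\int_w^{1/\kappa}u\,Q(u)^{-2}du$ is a decreasing bijection from $[\kappa,1/\kappa]$ to $[0,1]$. The substitution $u\mapsto1/u$ shows that $y(1/w)=1-y(w)$. Define $p(y(w))=1-\kappa w$. Then

$$
\phi(y(w))=\frac{\gamma(1-\kappa w)}{Q(w)},
$$

because both sides vanish at $w=1/\kappa$ and have derivative $-\gamma w(2-\kappa w)/Q(w)^2$. Hence $Z(y(w))=\gamma-\phi(y(1/w))=\gamma/Q(w)$. Since $Q(w)\ge1$ for $w\ge\kappa$, this proves (7).

The inverse of $y(w)$ depends continuously on $\kappa$, so bounded convergence gives $L^1$ continuity. Finally, $\int_0^1(1-p)=2-\phi(1)=2-\gamma(1-\kappa^2)\to0$ as $\kappa\downarrow0$. ∎

### A.3 Proof of T-Guess: the upper bound

**Ages and potentials.** The following definitions apply to any predictor and any $\kappa$. Along a word, set $h_0=1/2$ and $a_0=0$. For $y\in(0,1)$, define the signed age

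$$
a_t(y)=\begin{cases}a_{t-1}^+(y)+1,&y<h_t,\\-a_{t-1}^-(y)-1,&y\ge h_t,\end{cases} \tag{8}
$$

where $a^\pm=\max\{\pm a,0\}$. Thus $|a_t(y)|\le t$ is the time for which threshold $y$ has held its current guess. For a word of length $t$ with final ages $a$,

$$
G_1=t-\int_0^1a^-,\qquad G_0=t-\int_0^1a^+ .
$$

Define

$$
\Psi_1=G_1+\int_0^1p(y)a^+(y)\,dy,\qquad
\Psi_0=G_0+\int_0^1p(1-y)a^-(y)\,dy .
$$

Suppose a step moves the predictor from $h$ to $h'\le h$. Thresholds between $h'$ and $h$ restart at age one, and all other ages grow by one. Writing $a$ for the ages before the step, we get

$$
\Psi_1'-\Psi_1=\phi(h')-\int_{h'}^1p\,a^+,\qquad
\Psi_0'-\Psi_0=\gamma-Z(h')+\int_{h'}^1a^+. \tag{9}
$$

All definitions are symmetric, up to null sets, under exchanging the letters and replacing $(h,y)$ by $(1-h,1-y)$.

**The predictor.** Given the current ages, choose

$$
h'=\begin{cases}
\min\{y\in[0,1]:\int_y^1a^+\le Z(y)\}&\text{on letter }0,\\[2pt]
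\max\{y\in[0,1]:\int_0^ya^-\le Z(1-y)\}&\text{on letter }1.
\end{cases} \tag{10}
$$

The current value $h$ belongs to both sets. So letter $0$ gives $h'\le h$, and letter $1$ gives $h'\ge h$.

On letter $0$, (9) and (10) give $\Psi_0'-\Psi_0\le\gamma$. If $h'>0$, continuity forces $\int_{h'}^1a^+=Z(h')$. Since $p$ is increasing,

$$
\Psi_1'-\Psi_1\le\phi(h')-p(h')Z(h')=0 .
$$

If $h'=0$, then $\Psi_1'\le\Psi_1$ because $\phi(0)=0$. Letter $1$ is symmetric. Hence $G_b\le\Psi_b\le\gamma n_b$.

Both values in (10) are nondecreasing in the function $a$, and the first is at most the second. The update (8) is nondecreasing in $a_{t-1}$ and $h_t$. Induction on the length shows that the predictor is monotone. Choosing the minimizing $\kappa$ proves the first claim of T-Guess. ∎

### A.4 Proof of T-Guess: the lower bound

Fix any $c$-competitive predictor, and write $\Sigma_\kappa=\Psi_0+\Psi_1$.

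**Lemma 2 (One run).** Fix $\kappa$ and a nonempty word $\omega$. If $\Sigma_\kappa(\omega0^k)\le\Sigma_\kappa(\omega)+\gamma k$ for all $k$, then

$$
\Psi_1(\omega)\le c\,n_1(\omega)+\gamma/\kappa^2 .
$$

The same statement holds with $0$ and $1$ exchanged.

*Proof.* Let $h_k$ and $a_k$ now refer to the word $\omega0^k$. Put

$$
U_k=\Psi_1(\omega0^k)-\Psi_1(\omega),\qquad
V_k=\Psi_0(\omega0^k)-\Psi_0(\omega)-\gamma k,
$$

so that $U_k+V_k\le0$. Also put

$$
y_k=\min_{0\le j\le k}h_j,\qquad \theta_k=p(y_k),\qquad
R_k=\int_{y_k}^1(p-\theta_k)a_k^+ .
$$

Then $\theta_k$ is nonincreasing, $R_k\ge0$, and $R_0=0$. We claim that

$$
(U_k-U_{k-1})+\theta_{k-1}(V_k-V_{k-1})\ge R_k-R_{k-1}-\gamma(\theta_{k-1}-\theta_k). \tag{11}
$$

*Case 1: $y_k=y_{k-1}=y$.* Write $\theta=p(y)$. Before and after the step, $a^-$ vanishes below $y$. At both times, with $t$ the word length,

$$
\Psi_1+\theta\Psi_0-R=(1+\theta)t-\int_0^y(\theta-p(z))a^+(z)\,dz-\int_y^1(1-\theta p(1-z))a^-(z)\,dz .
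$$

Both weights are nonnegative, and each of $a^+,a^-$ grows by at most one. The expression therefore grows by at least

$$
1+\theta-\int_0^y(\theta-p(z))\,dz-\int_y^1(1-\theta p(1-z))\,dz
=\phi(y)+\theta\phi(1-y)=\theta\gamma,
$$

where the last equality is (7). This is (11).

*Case 2: $y_k<y_{k-1}$.* Now $h_k=y_k<h_{k-1}$ and $R_k=0$. By (9) and (7), the left side of (11) equals

$$
-(\theta_{k-1}-\theta_k)Z(y_k)+\int_{y_k}^1(\theta_{k-1}-p)a_{k-1}^+ .
$$

The integrand is nonnegative on $[y_k,y_{k-1}]$, and the rest of the integral is $-R_{k-1}$. Since $Z\le\gamma$, (11) follows.

Let $V_k^*=\max_{0\le j\le k}V_j\ge0$. Summing (11), and then summing by parts, gives

$$
-U_k\le\gamma+\theta_{k-1}V_k+\sum_{j=1}^{k-1}(\theta_{j-1}-\theta_j)V_j
\le\gamma+(1-\kappa^2)V_k^* .
$$

Since $V_j\le-U_j$ for every $j$, it follows that $V_k^*\le\gamma/\kappa^2$. Hence $-U_k\le\gamma/\kappa^2$, and

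$$
\Psi_1(\omega)-\gamma/\kappa^2\le\Psi_1(\omega0^k)\le c\,n_1(\omega)+(|\omega|+k)h_k .
$$

Finally, $\sum_kh_k\le\sup_kG_1(\omega0^k)\le c\,n_1(\omega)<\infty$, so $\liminf_k(|\omega|+k)h_k=0$. This proves the lemma. ∎

Suppose now that $c<\gamma_\star$, and define

$$
\beta(\kappa)=\limsup_{t\to\infty}\ \max_{|\omega|=t}\frac{\Sigma_\kappa(\omega)}t .
$$

Because $|a|\le t$, we have $|\beta(\kappa)-\beta(\kappa')|\le2\|p_\kappa-p_{\kappa'}\|_1$. Thus $\beta$ is continuous.

Replacing $p$ by $1$ makes $\Psi_0+\Psi_1$ identically $2t$, so $\beta(\kappa)\to2$ as $\kappa\downarrow0$. Competitiveness gives $G_0+G_1\le ct$, so $\beta(\kappa)\le c+1-\kappa^2$. By the intermediate value theorem, some $\kappa$ satisfies

$$
c<\beta(\kappa)<\gamma_\star\le\gamma=\gamma(\kappa).
$$

Since $\beta(\kappa)>c$, there is a word $\omega'$ with $\Sigma_\kappa(\omega')>c|\omega'|+2\gamma/\kappa^2$. Since $\beta(\kappa)<\gamma$, the quantity $\Sigma_\kappa(\omega)-\gamma|\omega|$ tends to $-\infty$ uniformly with the length. Choose $\omega$ maximizing it among the words with prefix $\omega'$, including $\omega'$ itself. As $\gamma>c$,

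$$
\Sigma_\kappa(\omega)>c|\omega|+2\gamma/\kappa^2 .
$$

By maximality, both forms of Lemma 2 apply to $\omega$. Their sum gives $\Sigma_\kappa(\omega)\le c|\omega|+2\gamma/\kappa^2$, a contradiction. ∎

## B Proofs for residual repair at every stopping level

### B.1 Proof of T-Chain: the schedule

First let the chain be finite. Treat each demanded observation as a separate edge, labeled $\mathsf L(D^k)$ for the first $k$ that requires it. The edges of label at most $t$, if any, form the last demand of load at most $t$. The multigraph is therefore admissible. By Theorems 1 and 2 it has a $\gamma_\star$-plan, which can be found by minimizing $c$ in the defining linear program.

Merge periods $(j-1)^2+1,\dots,j^2$ into block $j$. Each edge of label $t$ is now spread over blocks $j\le\lceil\sqrt t\rceil$. Each vertex has load at most $\gamma_\star(2j-1)$ in block $j$.

To round this assignment, suppose $F>0$ edge–block entries lie strictly between $0$ and $1$. At most $F/2$ edges have such an entry. Call a vertex–block pair *heavy* if it meets at least five of these entries. There are at most $2F/5$ heavy pairs.

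Since $F/2+2F/5<F$, some nonzero change of the fractional entries preserves all edge totals and all heavy loads. Move in that direction until another entry becomes integral, and repeat. A pair's load changes only once at most four of its entries remain fractional, so it rises by at most $4$ in total.

By Kőnig's theorem, block $j$ can be issued in at most $\gamma_\star(2j-1)+4$ rounds. Issue the blocks in order. A demand of load $L\ge1$ is complete after $J=\lceil\sqrt L\rceil$ blocks, hence within $\gamma_\star J^2+4J$ rounds. The bounds $J^2\le L+2\sqrt L$ and $J\le2\sqrt L$ give (3).

For an infinite chain, take the schedules for its finite initial segments, padded with empty matchings. There are finitely many matchings, so a subsequence stabilizes in every round. The limit satisfies (3) for each $k$. ∎

### B.2 Proof of T-Chain: hard histories

Call a chain $D^1,\dots,D^n$ *$c$-hard* if there are no real vectors $0=X^0\le X^1\le\dots\le X^n$ with

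$$
X^k\ge D^k,\qquad \sum_{j\le k}\mathsf L(X^j-X^{j-1})\le c\,\mathsf L(D^k)\qquad\text{for all }k. \tag{12}
$$

**Lemma 3 (Histories realize the worst case).** For every $0<c<\gamma_\star$, some simple bipartite graph has a $c$-hard history chain of nonzero demands.

*Proof.* Choose an integer $B\ge2$ with $c'=cB/(B-1)<\gamma_\star$. By Theorems 1 and 2, some admissible multigraph $H$, with labels at most $n$, has no $c'$-plan. Put

$$
S=B^{n-1},\qquad z_0=0,\qquad z_k=z_{k-1}+B^{n-k}.
$$

Replace each edge of label $t$ by $B^{t-1}$ parallel edges with history $z_{t-1}$. Number all resulting edges $1,\dots,R$. Replace each vertex $v$ by copies $(v,\alpha)$, $\alpha\in\mathbb Z_R$. If edge $r$ joins requester $i$ to provider $j$, replace it by the $R$ edges $(i,\alpha)(j,\alpha+r)$, with the same history. The new graph is simple. Let $D^k=[z_k-m]_+$.

At each copy of an endpoint, the descendants of an original edge of label $t$ have total demand $B^{t-1}[z_k-z_{t-1}]_+$ at level $k$. This is zero for $k<t$, equals $S$ for $k=t$, and never exceeds $SB/(B-1)$. Admissibility gives $c\,\mathsf L(D^k)\le c'Sk$.

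Suppose (12) has a solution. Process the vectors $X^j-X^{j-1}$ consecutively in continuous time, each at constant rate for a duration equal to its load. Every vertex works at rate at most one, and $D^k$ is complete by time $c'Sk$.

Cut time into periods of length $c'S$. For an edge $e$ of $H$ and $s\le t_e$, let $f_{e,s}$ be the work on its descendants in period $s$, divided by $RS$. Then $\sum_{s\le t_e}f_{e,s}\ge1$ and $\sum_{e\ni v}f_{e,s}\le c'$. Scaling down each edge gives a $c'$-plan for $H$, a contradiction.

Initial zero demands may be deleted, since (12) holds at those levels with $X^k=0$. ∎

Take this chain and any randomized schedule. Let $T_k=T(MD^k)$ and $T_0=0$. We may assume that all $\mathbb ET_k$ are finite. Let $N(t)$ be the vector of issue counts after $t$ rounds, and put $X^k=\mathbb EN(T_k)/M$. These vectors are nondecreasing and satisfy $X^k\ge D^k$. Since each round is a matching,

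$$
\mathsf L(X^k-X^{k-1})\le\mathbb E(T_k-T_{k-1})/M. \tag{13}
$$

If $\mathbb ET_k\le cM\mathsf L(D^k)$ for all $k$, then (12) holds, contrary to hardness. This proves Theorem 3(b). ∎

### B.3 Proof of Corollary 1

Run the schedule of Theorem 3(a) for the chain $[z-m]_+$, $1\le z\le T_{\rm conf}$, without waiting for reports. Query the oracle initially and whenever a complete prefix grows. Stop issuing at the first acceptance.

By round $T([q-m]_+)+d$, either the oracle has already accepted or every edge has a complete prefix of length at least $q$. On the confidence event the oracle then accepts, and soundness makes its answer correct. Assumption 2 bounds the remaining wait by $d$. ∎

### B.4 Proof of Corollary 2

For (a), label each edge by the maximum degree of the prefix ending with it. Form the bipartite double cover, replacing $uv$ by $u'v''$ and $v'u''$. It is admissible, so it has a $\gamma_\star$-plan. Averaging the two lifts of each edge gives a plan with the same capacity on the original graph.

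The rounding in Appendix B.1 does not use bipartiteness. Vizing's theorem colors each block with at most one more color than its maximum degree. A prefix of degree $\Delta$ thus uses at most $\gamma_\star J^2+5J$ colors, where $J=\lceil\sqrt\Delta\rceil$. This is at most $\gamma_\star\Delta+14\sqrt\Delta$.

For (b), take the chain of Lemma 3 and put $W=\max_eD_e^n$. Replace every vertex by $MW$ copies. For each edge $e$, split the complete bipartite graph between the copies of its endpoints into $MW$ perfect matchings. Let $H_k$ contain the first $MD^k_e$ of these matchings, for every $e$. The graphs $H_k$ are nested and simple, with maximum degree $M\mathsf L(D^k)\ge M$ and $O(M)$ vertices. Order the edges so that each $H_k$ is a prefix.

Given a random proper coloring of $H_n$, number the colors by first appearance, and let $T_k$ count those used on $H_k$. Let $X^k_e$ be the expected number of edges over $e$ with color at most $T_k$, divided by $M^2W$. Then $X^k$ is nondecreasing and $X^k\ge D^k$. Each color occurs at most $MW$ times at the copies of one vertex, so (13) holds. Hardness gives a $k$ with $\mathbb ET_k>cM\mathsf L(D^k)$. ∎

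### B.5 Proof of Corollary 3

**Upper bound.** Run the schedule of Theorem 3(a) for the infinite chain

$$
D^k_e=\bigl[\lceil k/I_e\rceil-\lfloor Mm_e\rfloor\bigr]_+ .
$$

We stop with likelihood-ratio tests, as do Sun et al. Let $S_{e,r}$ be the log-likelihood ratio of the high mean against the low mean on the first $r$ observations of $e$, including history. Put $A=\log(|E|/\delta)$. Decide the sign of $e$ at the first complete prefix with $|S_{e,r}|\ge A$. When all signs are decided, output the corresponding stable matching, or any matching if they fit no hypothesis.

Every edge is sampled infinitely often, so the procedure stops almost surely. The maximal inequality for likelihood-ratio martingales bounds each sign error by $e^{-A}$. The total error is at most $\delta$.

Let $\delta=e^{-M\ell}$, and let $\zeta_e$ be the first $r$ with $S_{e,r}\le-A$. On the reference market, the increments are bounded and have mean $-I_e$. The strong law gives $I_e\zeta_e/M\to\ell$ almost surely, and Wald's identity gives convergence of the means. The convergence therefore holds in $L^1$.

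For $k^*=\lceil\max_eI_e\zeta_e\rceil$, we have $k^*/M\to\ell$ in $L^1$ and $\tau_\delta\le T(D^{k^*})+d$. Moreover, $\mathsf L(D^k)\le M\Lambda(k/M)+2|E|$, and $\Lambda$ is Lipschitz. Hence $\mathbb E\,\mathsf L(D^{k^*})\le M\Lambda(\ell)+o(M)$. Equation (3) and Jensen's inequality prove (a).

**Lower bound.** Use the graph and history of Lemma 3, with $n$ levels and all gaps equal to $1/4$. Write $I$ for the common divergence, and set $\ell_k=Iz_k$ and $\delta_k=e^{-M\ell_k}$. Then $\Lambda(\ell_k)=\mathsf L(D^k)$. Suppose that, along a sequence $M\to\infty$, some procedures satisfy $\mathbb E\tau_{\delta_k}\le cM\mathsf L(D^k)$ for all $k$.

The stopping times $T_k=\min_{j\ge k}\tau_{\delta_j}$ are nondecreasing in $k$. At $T_k$, use the answer of a rule attaining the minimum. Its error probability is at most $n\delta_k$.

The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) states that the expected sample counts at a stopping time, weighted by the divergences between two markets, sum to at least the binary divergence between the two probabilities of any event determined by that time. Apply it to the event of answering the reference matching, against alternative $e$. Treat the history as initial samples and each matching as consecutive samples. With $N_e$ counting new samples, we get

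$$
\bigl(Mm_e+\mathbb EN_e(T_k)\bigr)I\ge\operatorname{kl}(1-n\delta_k,n\delta_k)=M\ell_k+o(M).
$$

Thus $X^k=\mathbb EN(T_k)/M\ge D^k-o(1)$. These vectors are nondecreasing and bounded, and they satisfy (13) with $\mathbb ET_k\le cM\mathsf L(D^k)$. A subsequential limit solves (12), contradicting Lemma 3. ∎
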